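# Approximating hidden Markov models with k states at the mixture rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous mixture can be approximated by $k$ components with Hellinger error $O(c/\sqrt k)$, where $c^2-1$ is the $\chi^2$-information between the latent variable and the observation. We extend this theory to dependent data. Suppose that the state of a stationary hidden Markov model has finite $\chi^2$-information $c^2-1$ with the adjacent states and observations. Then a time-homogeneous $k$-state model approximates the law of $n$ observations with Hellinger error $O(c\sqrt{n/k})$, and this is the worst-case order while it is below one. No smoothness, dimension, density ratio or mixing rate enters the implied constant. The relative entropy per observation is $O(c^2\log k/k)$ at every horizon, and a version with a target-dependent constant holds for arbitrary targets. When the emissions come from a known dictionary of polynomial size, one sequential predictor has risk $n^{-1/3}$ up to logarithms if that constant is bounded, and risk $n^{-1/2+o(1)}$ if the joint transition and emission density is bounded above. Both exponents are optimal in the worst case.

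## 1 Introduction

Maurey's sampling argument, and its greedy forms due to Jones [1992] and Barron [1993], approximate a continuous combination of functions by $k$ terms at a rate that does not depend on dimension. Li [1999] and Li and Barron [2000] carried this over to mixture densities. They obtained relative entropy error of order $1/k$ and statistical risk of order $n^{-1/2}$ up to logarithms, assuming bounded density ratios. The manuscript from which this paper starts [Anon.] removed that assumption from the approximation bound by using K-divergence. It obtained Hellinger error of order $c/\sqrt k$, where $c^2$ is Li's complexity constant.

The exponential growth that these results were meant to avoid can reappear in the constant: for $n$ independent observations, $c^2$ becomes $c^{2n}$. With independent data one simply approximates each factor. When the latent variables form a Markov chain this is not possible, and the natural counterpart of a $k$-component mixture is a $k$-state hidden Markov model. We ask whether it is equally accurate, with a constant that describes only one time step.

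Finite-state approximation has a long history. Tauchen and Hussey [1991] restrict a transition density to a grid and renormalize its rows. Rust [1997] uses a random grid to obtain dimension-free rates for discounted control problems with Lipschitz kernels. For hidden states, the quantization rates of Pagès and Pham [2005] depend on smoothness and dimension, and Farmer [2021] relies on uniform ergodicity. Kontoyiannis and Meyn [2017] and Janssens and McCrary [2023] give conditions for approximability in operator norm and in relative entropy, respectively. Sharan et al. [2018] need no mixing, but their approximations have a number of states exponential in the reciprocal of the error. Han, Jiang and Wu [2024] determine the prediction risk without mixing when the true number of states is finite.

We show that the mixture rate survives Markov dependence, and that four random grids used in rotation attain it. We know of no earlier rate of this kind for time-homogeneous models. We then derive risk bounds, which [Anon.] did not pursue. Recovering the exponent $1/2$ of Li and Barron requires a second, sparse construction, because a $k$-state model ordinarily has $k^2$ parameters. Our constructions use sampling rather than greedy search, and we make no claim that the predictor is computationally efficient.

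All proofs are collected in the last section.

## 2 Approximation by finite-state models

Let $(\Gamma,\pi)$ and $(\mathcal X,\nu)$ be standard Borel probability spaces. A *hidden Markov model* is given by a measurable $K_x(a,b)\in[0,\infty)$ that is, for each $a\in\Gamma$, a probability density in $(x,b)$ with respect to $\nu\otimes\pi$. The process starts at $\Theta_0\sim\pi$ and draws $(X_t,\Theta_t)$ from $K_\cdot(\Theta_{t-1},\cdot)$. We write $Q_n$ for the law of $(X_1,\dots,X_n)$ and $q$ for its density. Put
$$T(a,b):=\int K_x(a,b)\,\nu(dx),\qquad \kappa(a):=\int T(a,b)^2\,\pi(db).$$
The model is *stationary* if $\pi$ is invariant for $T$.

The usual model over a family $\Phi=\{\phi_b\}$ has $K_x(a,b)=T(a,b)\phi_b(x)$, and $T\equiv1$ gives independent draws from a mixture. A *$k$-state model* is a time-homogeneous process of the same kind on at most $k$ states, with any initial distribution. Throughout, $D$ is relative entropy, $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $C$ denotes absolute constants.

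For a stationary model, the density of $\Theta_1$ given $(\Theta_0,X_1,X_2,\Theta_2)$ with respect to $\pi$ is
$$r(\theta)\propto K_{X_1}(\Theta_0,\theta)K_{X_2}(\theta,\Theta_2).$$
The *complexity* of the model is
$$c^2:=\mathbb E\,r(\Theta_1)=\mathbb E\int r^2\,d\pi .$$
For a mixture, this is Li's constant with the mixture itself as target.

If $\Gamma$ is finite then $c^2\le|\Gamma|$. Complexities add over a disjoint union of models, so reducible chains are allowed. A Gaussian autoregression with coefficient $\alpha$ and unit variance, observed in Gaussian noise of variance $\sigma^2$, has
$$c^2=\frac{1+\alpha^2}{1-\alpha^2}+\frac1{\sigma^2}.$$
Complexities multiply over independent coordinates. They can therefore be large, but they stay bounded in every dimension if $\sum_i(\alpha_i^2+\sigma_i^{-2})<\infty$.

To construct the approximation, let $w_0,w_1,w_2,w_3$ be the empirical measures of four independent samples of size $m$ from $\pi$. Set $w_t:=w_{t\bmod4}$ and
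$$S_t(a):=\int T(a,b)\,w_t(db).$$
The *grid model* $\hat Q$ starts from $w_0$. At time $t$ it moves from $a$ according to
$$K_x(a,b)\,\nu(dx)\,w_t(db)\,/\,S_t(a).$$
If $S_t(a)=0$, it draws $b$ from $w_t$ and emits from $\nu$, or from $\phi_b$ in the usual model. Recording $t\bmod4$ in the state makes this a $4m$-state model. In the usual model, all of its emissions belong to $\Phi$.

**Theorem 2.1.** *For every stationary model and all $m,n\ge1$, the expectation over the grids satisfies*
$$\mathbb E\,d_H^2(Q_n,\hat Q_n)\le C\,\frac{n\,c^2}{m}.$$

The difficulty is that the grids are reused. A fresh grid at each time would require $nm$ states. With fixed grids the same sampling error recurs, and it can change the long-run behavior of a slowly mixing chain.

We first discretize the odd times while revealing the even states. We then discretize the even times while revealing the odd states. Each step compares two fully observed Markov chains whose kernels are a continuous mixture and an $m$-component sample from it. The comparison uses a standard Hellinger process inequality (see Jacod and Shiryaev [2003, Ch. V] and Jayram [2009]), which we prove in the form needed.

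**Lemma 2.2.** *Let $U$ and $V$ be laws of a finite sequence, and let $u_t$ be the conditional law under $U$ of term $t$ given the past. Let $v_t$ be a finite measure depending on the past. Suppose that the conditional law under $V$ is $v_t/|v_t|$ whenever the mass $|v_t|$ is at least $1/2$. With $e_t:=\int(\sqrt{du_t}-\sqrt{dv_t})^2$,*
$$d_H^2(U,V)\le C\,\mathbb E_U\min\Big\{1,\sum_te_t\Big\}.$$

Theorem 2.1 and the triangle inequality cover arbitrary targets. For $n=1$ and $T\equiv1$, the following is the rate in Corollary 2.4 of [Anon.].

**Corollary 2.3.** *For every stationary model, $n\ge1$ and $k\ge4$, there is a $k$-state model $R$ such that every probability measure $P$ on $\mathcal X^n$ satisfies*
$$d_H(P,R_n)\le d_H(P,Q_n)+C\,c\sqrt{n/k}.$$

The dependence on $c$, $n$ and $k$ is simultaneously optimal.

**Theorem 2.4.** *Let $1\le u\le k$. There is a stationary model with $c^2\le36u$ such that every $k$-state model $R$, whatever its emissions, satisfies for all $n\ge3$*
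$$d_H^2(Q_n,R_n)\ge2\big(1-e^{-nu/(576k)}\big),\qquad \frac1nD(Q_n\|R_n)\ge\frac{u}{288k}.$$
*This remains true if the kernel of $R$ may change with time.*

Hellinger distance saturates once $n$ exceeds $k/c^2$. At longer horizons the appropriate loss is relative entropy per observation, and the approximation must be able to recover from observations that its states cannot explain. As in the skewed K-divergence of [Anon.], we give a small weight to a safe component.

Add a *reset state* $*$, and set $K_x(a,b)=T(a,b)=1$ whenever $a$ or $b$ is $*$. Put
$$w_t^*:=w_t+\delta_*/m,\qquad S_t^*:=S_t+1/m.$$
Let $Q^*$, with density $q^*$, be the grid model built from $w_t^*$ and $S_t^*$ and started from $w_0^*/(1+1/m)$. It has $4(m+1)$ states.

The next result holds for each data sequence and does not assume stationarity. Its constant is evaluated at the data, as Li's is. Let $r_t$ be the $\pi$-density of $\Theta_t$ given $X_1,\dots,X_n$ and all the other states, and define
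$$\mathcal I(x):=\mathbb E\Big[\sum_{t=0}^nr_t(\Theta_t)+\sum_{t=1}^n\Big(\kappa(\Theta_{t-1})+T(\Theta_{t-1},\Theta_t)+\sqrt{K_{x_t}(\Theta_{t-1},\Theta_t)}\Big)\ \Big|\ X=x\Big].$$
For a target $P$ on $\mathcal X^n$, put $c_K^2(P):=\frac1n\mathbb E_{X\sim P}\,\mathcal I(X)$.

**Theorem 2.5.** *For every model, all $m,n\ge1$, and every $x\in\mathcal X^n$ with $0<q(x)<\infty$,*
$$\mathbb E\log\frac{q(x)}{q^*(x)}\le C\,\frac{\log(2m)}{m}\,\mathcal I(x).$$

**Corollary 2.6.** *Let $k\ge8$. For every model and every $P$ on $\mathcal X^n$ with $D(P\|Q_n)<\infty$, there is a $k$-state model $R$ with*
$$\frac1nD(P\|R_n)\le\frac1nD(P\|Q_n)+C\,\frac{c_K^2(P)\log k}{k}.$$
*If the model is stationary and $\nu$ is the law of $X_1$, then $c_K^2(Q_n)\le5c^2$ for all $n$, and one $k$-state model satisfies*
$$\liminf_{n\to\infty}\frac1nD(Q_n\|R_n)\le C\,\frac{c^2\log k}{k}.$$

By Theorem 2.4, the last bound is optimal up to the factor $\log k$.

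## 3 Risk bounds

Fix a finite label set $\mathcal L$ and a known *dictionary* of $\nu$-densities $\phi_{ll'}$, indexed by $l,l'\in\mathcal L$. It plays the role of the discretized parameter set in minimum description length bounds. Write $d:=\log|\mathcal L|$. A model is *over the dictionary* if
$$K_x(a,b)=T(a,b)\,\phi_{\lambda(a)\lambda(b)}(x)$$
for some measurable labeling $\lambda:\Gamma\to\mathcal L$. The space $\Gamma$, the measure $\pi$, the kernel $T$ and the labeling are all unknown.

A distribution $\bar Q$ on $\mathcal X^n$ is a sequential predictor. By the chain rule, $\frac1nD(P\|\bar Q)$ is the average relative entropy risk of its one-step predictions.

A *graph model* is a finite-state model with labeled states that moves along a specified set of directed edges. Each edge either emits from the dictionary density of its endpoints or is *neutral* and emits from $\nu$. The model $Q^*$ has order $m^2$ edges. When $K$ is bounded above, error $1/N$ per observation can instead be reached with $N^{1+o(1)}$ edges.

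**Lemma 3.1.** *There is an absolute constant $C_1\ge1$ with the following property. Consider a model over the dictionary with $K\le B$, where $B\ge2$. Let $j\ge1$ and $s,N\ge2$ be integers with $s^j\ge C_1NB^{4j+5}$. Then some graph model $R$ with at most $Cjs^j$ states and $Cjs^{j+1}$ edges satisfies, for all $n$,*
$$D(Q_n\|R_n)\le C\,(n/N+1)\log(BN).$$

**Theorem 3.2.** *Let $n\ge2$ and $\log2\le d\le n$. There is a predictor $\bar Q$, depending only on $n$, $\nu$ and the dictionary, with both of the following properties.*

*(a) For every $P$ and every model over the dictionary with $D(P\|Q_n)<\infty$, writing $c_K^2=c_K^2(P)$,*
$$\frac1nD(P\|\bar Q)\le\frac1nD(P\|Q_n)+C\log(nc_K)\bigg[\Big(\frac{c_K^4}{n}\Big)^{1/3}+c_K\sqrt{\frac dn}\,\bigg].$$

*(b) For every model over the dictionary with $K\le B$, where $B\ge2$,*
$$\frac1nD(Q_n\|\bar Q)\le B^{C}e^{C\sqrt{\log B\,\log n}}\,\sqrt{\frac dn}.$$

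Part (b) needs no lower bound on $K$. For fixed $B$, it says that unknown Markov dependence costs at most a factor $n^{o(1)}$ over the rate $\sqrt{d/n}$ for mixtures. Neither exponent can be improved for general dictionaries.

**Theorem 3.3.** *Let $n\ge2$.*

*(a) There is a dictionary with $|\mathcal L|\le4n^{1/3}$ for which every predictor has risk at least $n^{-1/3}/C$ under some stationary model with $c_K^2(Q_n)\le30$.*

*(b) If $\log n\le d\le n/64$, there is a dictionary on $\mathcal L$ for which every predictor has risk at least $\sqrt{d/n}/C$ under some model with $K\le2$ and $T\equiv1$.*

The example in (a) uses emissions that depend on both ends of a transition. Part (b) is the familiar convex aggregation rate [Tsybakov, 2003], included for completeness.

## Proofs

We use three elementary facts. If $\hat A$ is the average of $m$ independent copies of a variable $\xi\ge0$ with mean $A$, then
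$$\mathbb E\big(\sqrt{\hat A}-\sqrt A\big)^2\le\min\{2A,\ \operatorname{Var}(\xi)/(mA)\}.\tag{1}$$
For $0\le F\le1$, the triangle inequality in $L^2$ gives
$$\sqrt{\mathbb E_VF}\le\sqrt{\mathbb E_UF}+d_H(U,V).\tag{2}$$
Finally, in a stationary model, let $r'$ be the density of $\Theta_1$ given any part of $(\Theta_0,X_1,X_2,\Theta_2)$. Jensen's inequality gives
$$\mathbb E\,r'(\Theta_1)\le c^2,\qquad\text{and in particular}\qquad\int\kappa\,d\pi=\mathbb E\,T(\Theta_0,\Theta_1)\le c^2.\tag{3}$$

*Proof of Theorem 2.1.* Let $Q'$ be the process that starts from $\pi$, uses the grid kernel for steps into odd times, and uses $K$ for steps into even times. We compare $Q$ with $Q'$ up to the first even time after $n$, and $Q'$ with $\hat Q$ up to the preceding odd time. Marginalizing only decreases Hellinger distance.

For $y=(a,x,x',b)$ put $L(y,\theta):=K_x(a,\theta)K_{x'}(\theta,b)$ and
$$M(y):=\int L\,d\pi,\qquad M_s(y):=\int L\,dw_s,\qquad\chi(y):=\frac{\int L^2\,d\pi}{M(y)},$$
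with $0/0=0$. The integral of $\chi$ against $\pi\otimes\nu^2\otimes\pi$ is $c^2$.

*Revealing the even states.* The two-step kernel of $Q$ across an odd time $s$ has density $M$. That of $Q'$ is the normalization of $M_s$, whose mass is $S_s(a)$. Let $H$ be the Hellinger distance between the two joint laws of the observations and the even states. Under $Q$ every state has law $\pi$, so Lemma 2.2 and (1) give
$$\mathbb EH^2\le Cnc^2/m.\tag{4}$$

*Revealing the odd states.* Fix the odd grids, which determine $Q'$. Consider an even $t>0$ and a state $a$ at time $t-1$. The two-step kernel of $Q'$ from $a$ is an integral over the intermediate state $\theta$ against $\pi$. Replacing $\pi$ by $w_t$ gives a measure of mass $S_t(a)$, whose normalization is the two-step kernel of $\hat Q$. Let $\bar e_t(a)$ be the resulting quantity $e_t$ of Lemma 2.2, averaged over $w_t$.

Split the integral according to whether $\theta$ lies in $G:=\{1/2\le S_{t+1}\le2\}$. The function $(\sqrt u-\sqrt v)^2$ is subadditive in $(u,v)$, so the two parts can be bounded separately. The part outside $G$ contributes at most $2\int_{G^c}T(a,\theta)\,d\pi$.

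The part inside $G$ has density $A(y)=\int_GL/S_{t+1}\,d\pi$ with respect to $\nu^2\otimes w_{t+1}$. If $\int_GL\,d\pi\ge M/2$, then $A\ge M/4$, and (1) bounds the contribution at $y$ by $16\chi(y)/m$. Otherwise (1) bounds it by $2A\le4\int_{G^c}L\,d\pi$, and this last function integrates to $4\int_{G^c}T(a,\theta)S_{t+1}(\theta)\,d\pi$. Since $2+4S\le16(S-1)^2$ outside $[1/2,2]$,
$$\bar e_t(a)\le\frac{16}m\int\chi\,d\nu^2dw_{t+1}+16\int T(a,\theta)\big(S_{t+1}(\theta)-1\big)^2\pi(d\theta).$$
The grids $w_{t-1}$ and $w_{t+1}$ are independent, which is the reason for using period four. Invariance of $\pi$ and (3) therefore give
$$\mathbb E\int\bar e_t\,dw_{t-1}\le32c^2/m.\tag{5}$$
The same calculation without the factor $K_x(a,\theta)$ handles the initial step and gives $\mathbb E\bar e_0\le32c^2/m$.

*Changing measure.* Lemma 2.2 requires an expectation under $Q'$, whose marginals may drift. Let $J_s$ be its state at an odd time $s$. Given the observations and the even states, $J_s$ has law $L\,w_s/M_s$ wherever $M_s>0$. Define
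$$F_s:=\begin{cases}1&\text{if }M_s\le M/2,\\ \int\bar e_{s+1}L\,dw_s\big/M_s&\text{otherwise,}\end{cases}\qquad F:=\min\Big\{1,\sum_sF_s\Big\}.$$
The variable $F$ depends only on the observations and the even states. Jensen's inequality and (2) give
$$\mathbb E_{Q'}\min\Big\{1,\sum_s\bar e_{s+1}(J_s)\Big\}\le\mathbb E_{Q'}F\le2\,\mathbb E_QF+2H^2.$$
Under $Q$, the variable $y$ has density $M$. By stationarity, $L(\cdot,\theta)$ integrates to one for $\pi$-almost every $\theta$. Hence
$$\mathbb E_QF_s\le Q(M_s\le M/2)+2\int\bar e_{s+1}\,dw_s.$$
By Chebyshev's inequality, the first term has mean at most $4c^2/m$ over the grids. Together with (4), (5) and Lemma 2.2, this yields $\mathbb E\,d_H^2(Q'_n,\hat Q_n)\le Cnc^2/m$. The triangle inequality completes the proof. ∎

*Proof of Lemma 2.2.* Let $h_t$ be the Hellinger distance between the two conditional laws. We have $|\sqrt{|v_t|}-1|\le\sqrt{e_t}$. If $|v_t|\ge1/2$, this gives $h_t^2\le4e_t$. Otherwise it gives $h_t^2\le2\le24e_t$. It therefore suffices to bound $d_H^2(U,V)$ by a multiple of $\omega:=\mathbb E_U\min\{1,\sum h_t^2\}$.

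Let $n$ be the length of the sequence, and let $\tau\le n$ be the last time at which $\sum_{t\le\tau}h_t^2\le1$. The event $\{\tau\ge t\}$ is determined before step $t$. Let $V'$ use the kernels of $V$ through time $\tau$ and those of $U$ afterwards. Let $\Lambda$ be the density of its absolutely continuous part with respect to $U$, and put
$$Z:=\prod_{t\le\tau}(1-h_t^2/2)^{-1}-1,\qquad\text{so that}\qquad0\le Z\le\sum_{t\le\tau}h_t^2\le1.$$
Successive conditioning gives $\mathbb E_U[\sqrt\Lambda\,(1+Z)]=1$. With $H:=d_H(U,V')$, Cauchy–Schwarz now gives
$$H^2=2\,\mathbb E_U[\sqrt\Lambda\,Z]\le2\omega+2H\sqrt\omega,$$
so $H\le3\sqrt\omega$.

The laws $V$ and $V'$ agree on $\{\tau=n\}$, so $d_H^2(V,V')\le2V'(\tau<n)$. Since $U(\tau<n)\le\omega$, inequality (2) gives $V'(\tau<n)\le16\omega$. Thus $d_H(U,V)\le9\sqrt\omega$. ∎

*Proof of Theorem 2.4.* Let $N=2k$ and $\delta=\sqrt{u/N}$. With respect to the uniform law on $[N]=\{1,\dots,N\}$, define the densities
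$$\psi_\theta(y)=1-\delta+\delta N\,1\{y=\theta\}.$$
The states are $\{0\}\cup[N]$. From $0$, the model moves to a uniform $\theta\in[N]$ and emits $(1,y)$ with $y\sim\psi_\theta$. From $\theta$, it returns to $0$ and emits $(2,y')$ with $y'\sim\psi_\theta$. Start it from its invariant law. Given the phase, complete pairs $(y,y')$ are independent with density
$$p(y,y')=1-\delta^2+u\,1\{y=y'\}.$$

The complexity is $1$ plus the average over $(y,y',\theta)$ of $\psi_\theta(y)^2\psi_\theta(y')^2/p(y,y')$. We have $\psi_\theta(\theta)\le2\delta N$, and $\psi_\theta\le1$ elsewhere. Off-diagonal pairs contribute at most $2(1+8u)$, and diagonal pairs contribute at most $(1+16u^2N)/(uN)$. Hence $c^2\le36u$.

Let $\tilde p$ be a nonnegative $N\times N$ matrix of rank at most $k$, and let $\Pi$ be the orthogonal projection onto its kernel. Since $p\succeq uI$, we have $\operatorname{tr}((p-\tilde p)\Pi)\ge uN/2$. Put $\Delta=\sqrt p-\sqrt{\tilde p}$ entrywise. Then
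$$|p-\tilde p|\le2\sqrt p\,|\Delta|+\Delta^2,\qquad|\Pi_{yy'}|\le1,\qquad\sum_{y,y'}p(y,y')\Pi_{yy'}^2\le2uN.$$
In the Frobenius norm, it follows that
$$uN/2\le2\sqrt{2uN}\,\|\Delta\|+\|\Delta\|^2,$$
so $\|\Delta\|^2\ge uN/36$. If $\tilde p$ is a subprobability density, its Hellinger affinity with $p$ is therefore at most
$$1-\frac{\|\Delta\|^2}{2N^2}\le1-\frac u{144k}.$$

Under $R$, the conditional law of two consecutive observations given the past has rank at most $k$, because they are independent given the state between them. Conditioning on the tag of the first observation preserves this. In either phase there are at least $\lfloor(n-1)/2\rfloor\ge n/4$ complete pairs. Integrate them out from last to first, and combine the two phases by Cauchy–Schwarz. The affinity $\rho$ of $Q_n$ and $R_n$ is then at most $e^{-nu/(576k)}$. The claims follow from $d_H^2=2-2\rho$ and $D\ge-2\log\rho$. ∎

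*Proof of Theorem 2.5.* We turn a posterior path into a grid path by two sweeps of resampling. The weight that accounts for these moves is the backward-kernel importance weight of Neal [2001] and Del Moral, Doucet and Jasra [2006].

Assume $\mathcal I:=\mathcal I(x)<\infty$, and note that $\mathcal I\ge n+1$. Let $W(\theta_0,\dots,\theta_n):=\prod_tK_{x_t}(\theta_{t-1},\theta_t)$. Draw $\Theta$ with density $W/q(x)$, independently of the grids. For $y=(a,b)$ set
$$L_t(y,\theta):=K_{x_t}(a,\theta)K_{x_{t+1}}(\theta,b),\qquad r_t(y,\cdot):=\frac{L_t(y,\cdot)}{\int L_t(y,\cdot)\,d\pi}.$$
At $t=0$ and $t=n$, omit the missing neighbor and its factor.

Put $g_n:=1$. For $t<n$, put $g_t:=1/S^*_{t+1}$ if $t$ is odd and $g_t:=1/\max\{S^*_{t+1},1/2\}$ if $t$ is even. Then
$$q^*(x)\ge\int\hat W\,dw_0^*\cdots dw_n^*,\qquad\hat W(j):=\frac{W(j)\prod_tg_t(j_t)}{1+1/m}.$$

*The two sweeps.* We choose $J_t$ first for all odd $t$ and then for all even $t$, independently within each sweep.

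For odd $t$, put $Y_t=(\Theta_{t-1},\Theta_{t+1})$ and $f_t=r_t(Y_t,\cdot)$, and call $t$ *eligible*.

For even $t$, put $Y_t=(J_{t-1},J_{t+1})$. Call $t$ eligible if neither neighbor is $*$, the density $r_t(Y_t,\cdot)$ is defined, and $\int r_t(Y_t,\cdot)g_t\,d\pi\ge1/4$. In that case let $f_t$ be the $\pi$-density proportional to $r_t(Y_t,\cdot)g_t$. It satisfies $f_t\le8r_t(Y_t,\cdot)$.

Call $t$ *good* if it is eligible and $A_t:=\int f_t\,dw_t\ge1/2$, and *bad* otherwise. Draw $J_t$ with density $\sigma_t$ relative to $w_t^*$, and define a $\pi$-density $\rho_t$, where
$$(\sigma_t,\rho_t):=\begin{cases}(f_t1_\Gamma/A_t,\ f_t)&\text{if $t$ is good,}\\(m1_{\{*\}},\ 1)&\text{if $t$ is bad.}\end{cases}$$

*The importance weight.* Consider the almost surely positive variable
$$V:=\frac{\hat W(J)}{W(\Theta)}\prod_{t=0}^n\frac{\rho_t(\Theta_t)}{\sigma_t(J_t)}.$$
Given the grids, $\mathbb EV\le q^*(x)/q(x)$. To see this, cancel $W$ and the $\sigma_t$ against the joint density of $(\Theta,J)$. The odd $\rho_t$ are determined by the even $\Theta$'s, and the even $\rho_t$ are determined by the odd $J$'s. We can thus integrate out the odd $\Theta$'s and then the even ones. By Jensen's inequality, it suffices to bound $\mathbb E(-\log V)$.

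Replacing one state at a time gives $W(J)/W(\Theta)=\prod_tL_t(Y_t,J_t)/L_t(Y_t,\Theta_t)$. Also $L_t(Y_t,*)=1$, and $g_t(*)\ge g_t(\Theta_t)/4$ for even $t$. Substituting,
$$-\log V\le\frac1m-\sum_{\rm odd}\log g_t(J_t)-\sum_{\rm even}\log g_t(\Theta_t)-\sum_{\rm good}\log A_t+\sum_{\rm bad}\log\big(4mL_t(Y_t,\Theta_t)\big).\tag{6}$$

*The normalizers.* For odd $t<n$, the state $J_t$ is independent of $w_{t+1}$. Hence $-\log g_t(J_t)\le S^*_{t+1}(J_t)-1$ has mean at most $1/m$. For even $t<n$,
$$-\log g_t\le S^*_{t+1}-1+(S_{t+1}-1)^2/2,$$
whose mean at $\Theta_t$ is at most $(1+\mathbb E\kappa(\Theta_t))/m$. The first three terms of (6) contribute at most $C\mathcal I/m$.

*The good times.* Given $\Theta$ and the grids, the law of an odd $J_s$ restricted to $\Gamma$ is at most $2f_sw_s$. Given the even $\Theta$'s, the odd $\Theta$'s are independent with densities $f_s$. For even $t$, the grids $w_{t-1}$ and $w_{t+1}$ are independent with mean $\pi$. Every nonrandom $F\ge0$ therefore satisfies
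$$\mathbb E\big[F(J_{t-1},\Theta_t,J_{t+1});\ t\pm1\text{ good}\big]\le4\,\mathbb EF(\Theta_{t-1},\Theta_t,\Theta_{t+1}).\tag{7}$$
The same holds with a single neighbor.

For either parity, $w_t$ is independent of $f_t$ and of the eligibility of $t$. Conditionally on these, $A_t$ has mean one and variance at most $\int f_t^2\,d\pi/m$. By (7),
$$\mathbb E\big[(A_t-1)^2;\ t\text{ eligible}\big]\le256\,\mathbb E\,r_t(\Theta_t)/m.\tag{8}$$
For all $A\ge0$ we have $-1\{A\ge1/2\}\log A\le(1-A)+(1-A)^2$. The good times thus contribute at most $C\mathcal I/m$.

*The bad times.* By (8) and Chebyshev's inequality, the expected number of eligible bad times is at most $C\mathcal I/m$. The same follows for even times with a bad neighbor. If both neighbors are good, (7) shows that $r_t(Y_t,\cdot)$ is almost surely defined. Ineligibility then requires $t<n$ and
$$\int r_t(Y_t,\theta)\,1\{S^*_{t+1}(\theta)>2\}\,\pi(d\theta)>1/2.\tag{9}$$
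Given that a specified point of $w_{t+1}$ equals $b$, Chebyshev's inequality for the other $m-1$ points gives
$$\Pr\big(S^*_{t+1}(\theta)>2\big)\le\big(2+2T(\theta,b)+4\kappa(\theta)\big)/m.$$
Apply Markov's inequality to (9) and repeat the proof of (7), writing $w_{t+1}$ as an average of point masses and conditioning on the selected point. The probability that both neighbors are good and (9) holds is at most
$$\frac8m\,\mathbb E\big[2+2T(\Theta_t,\Theta_{t+1})+4\kappa(\Theta_t)\big].$$
So the expected total number of bad times is at most $C\mathcal I/m$.

Each $L_t(Y_t,\Theta_t)$ is a product of at most two values of $K$, and $\log K\le2\log m+2\sqrt K/m$. A factor involving $*$ equals one. By (7), the square roots of all these factors have total expectation at most $C\mathcal I$. The last sum in (6) therefore has mean at most $C\mathcal I\log(2m)/m$. ∎

*Proof of Corollary 2.6.* Take $m=\lfloor k/4\rfloor-1$, and assume $c_K^2(P)<\infty$. The estimates above also bound $\mathbb E(\log q/q^*)_+$ by $C\mathcal I$, so Fubini's theorem applies. Integrate Theorem 2.5 against $P$, and choose grids that do at least as well as the average.

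In the stationary case, (3) bounds the means of the terms $r_t$, $\kappa$ and $T$ by $c^2$. If $\nu$ is the law of $X_1$, then $K_{X_1}(\Theta_0,\Theta_1)$ is the density of $\Theta_0$ given $X_1$ times the density of $\Theta_1$ given $(\Theta_0,X_1)$. Cauchy–Schwarz and (3) give $\mathbb E\sqrt K\le c^2$. Thus $c_K^2(Q_n)\le5c^2$. The grids do not depend on $n$, so the last claim follows from Fatou's lemma. ∎

*Proof of Lemma 3.1.* We use a randomly labeled shift-register trellis, as in trellis source coding [Viterbi and Omura, 1974], and again make two comparisons. Put $m=s^j$ and $\ell=2j+2$.

Let $U_1,\dots,U_{2j+1}$ be the following walk on the words $[s]^j$. The first word is uniform, and each step drops the first letter and appends a uniform letter. The words $U_1,U_{j+1},U_{2j+1}$ are independent and determine the walk.

*The trellis.* Attach an independent point $\gamma_{t,i}\sim\pi$ to each time $t\le2j+1$ and each word $i$. For $z\in\mathcal X^\ell$ define
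$$\hat M(a,z,b):=\mathbb E_U\prod_{t=1}^{\ell}K_{z_t}(\theta_{t-1},\theta_t),\qquad\theta_0=a,\quad\theta_t=\gamma_{t,U_t},\quad\theta_\ell=b.$$
Its mean over the points is the true $\ell$-step density $M$. Two independent walks meet with probability at most $\ell/m$, and their products are independent when they do not meet. Hence $\operatorname{Var}\hat M\le\ell B^\ell M/m$.

Let $S(a)$ be the mass of $\hat M(a,\cdot)$, and put $g:=1\{S\ge1/2\}/S\le2$. Let $Q'$ start from $\pi$ and move in blocks with kernel $g\hat M$. When $S<1/2$, it instead enters an absorbing state that emits from $\nu$.

Compare $Q$ and $Q'$ over $\lceil N/\ell\rceil+1$ blocks, revealing the states at the block boundaries. By Lemma 2.2 and (1), their distance $H$ satisfies $\mathbb EH^2\le CNB^{2\ell}/m$. The probability of absorption within these blocks is at most $H^2$.

*The junctions.* Now reveal instead the middle word of each block. Let $\beta(\theta,z,v,i)$ be the product of the $j+1$ kernel factors on the path from $\theta$ through the first word $v$ to the middle word $i$. Let $\alpha(i,z',v',\theta)$ be the corresponding product from $i$ through the last word $v'$ to $\theta$. Let $h(i)$ be the mean of $\alpha$ over $z'\sim\nu^{j+1}$, uniform $v'$ and $\theta\sim\pi$. Each of $\alpha$, $\beta$ and $h$ is at most $B^{j+1}$.

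Under $Q'$, the middle words and the observations between them form a Markov chain. Apart from absorption, its kernel has density
$$\frac{h(i')}{h(i)}\ \mathbb E_{v',\theta,v}\big[\alpha(i,z',v',\theta)\,g(\theta)\,\beta(\theta,z,v,i')\big]$$
with respect to $\nu^\ell$ and the uniform law of $i'$. Here $v',\theta,v$ are independent, with $v',v$ uniform and $\theta\sim\pi$. The initial step has the same form without $\alpha$ and $h(i)$.

Define $\hat Q$ by replacing this expectation with an average over one sample of $m$ independent triples $(v',\theta,v)$ and then normalizing. If the mass is below $1/2$, let $\hat Q$ enter the absorbing state.

By (1), the mean of $e_t$ at the word $i$ is at most $2B^{\ell+j+1}/(mh(i))$ plus the probability of absorption at that step. Under $Q'$, a middle word equals $i$ with probability at most $2B^{j+1}h(i)/m$. Summing over $i$, each step contributes at most $4B^{2\ell}/m$ apart from absorption. Lemma 2.2 and the triangle inequality give
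$$\mathbb E\,d_H^2(Q_N,\hat Q_N)\le CNB^{2\ell}/m.$$
For $C_1$ large enough, we may fix a realization with $d_H^2(Q_N,\hat Q_N)\le1/(24B)$.

This $\hat Q$ is a graph model. Its vertices are the $2j+1$ layers of words, the $m$ triples, and the absorbing state. Each triple has one incoming and one outgoing edge. After the emissions are integrated out, the weight of a path between middle layers is a product of edge and vertex weights. The normalized law is generated by choosing each edge in proportion to the total weight of its completions to the next middle layer. There are at most $Cjm$ states and $Cjms$ edges.

*Restarts.* Obtain $R$ from $\hat Q$ by adding one hub state. Every other state moves to the hub with probability $1/N$, and the hub moves according to the initial law of $\hat Q$. These edges are neutral, and the size bounds are preserved.

Let $F$ be the event that $\hat q<q/2$ on some prefix of length at most $N$. Splitting at the first such prefix gives $\hat Q(F)\le Q(F)/2$. By (2),
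$$Q(F)\le12\,d_H^2(Q_N,\hat Q_N)\le\frac1{2B}.$$

Parse the observations into segments. A segment consists of the longest word of length at most $N$ on all of whose prefixes $\hat q\ge q/2$, followed by two separator symbols. Suppose that $\zeta$ segments begin by time $n$, and let $z_1,\dots,z_\zeta$ be their words, truncated at time $n$. Use the hub at the separators for $R$, and bound $K$ by $B$ there for $Q$. This gives
$$\frac{dR_n}{d\nu^n}(X)\ge\Big(1-\frac1N\Big)^n(2N)^{-\zeta}\prod_iq(z_i),\qquad q(X)\le B^{2\zeta}\prod_iq(z_i).$$

The end of a word is known by the time of its first separator. Given the history up to then, the state after the second separator has $\pi$-density at most $B$. The next word therefore has full length $N$ with conditional probability at least $1-BQ(F)\ge1/2$. At most $n/N+1$ full words begin by time $n$, so $\mathbb E\zeta\le2(n/N+1)$. Hence
$$D(Q_n\|R_n)\le2n/N+2(n/N+1)\log(2NB^2).\qquad∎$$

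*Proof of Theorem 3.2.* We use the standard device of coding the hidden path, as in Han, Jiang and Wu [2024]. Fix $k'\ge k$. There are at most $e^{dk}(2k^2+1)^{k'}$ labeled graphs with $k$ states and at most $k'$ edges, counting the choice of neutral edges.

On a given graph, the probability of a path is at most its probability under the chain that starts at its first state and uses its empirical transition frequencies. There are at most $k(n+1)^{k'}$ such chains, with unused rows completed by a neutral loop. Mix uniformly over the graphs and these chains. Then mix over $(k,k')$ with weights proportional to $(kk')^{-2}$.

Summing over paths shows that the resulting $\bar Q$ satisfies
$$\log\frac{dR_n}{d\bar Q}\le dk+Ck'\log(n+k')\tag{10}$$
for every graph model $R$ with $k$ states and at most $k'$ edges.

For (a), apply (10) to $Q^*$, with grids chosen as in Corollary 2.6. For every $m$,
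$$D(P\|\bar Q)\le D(P\|Q_n)+C\Big[\frac{nc_K^2\log(2m)}m+md+m^2\log(n+m)\Big].$$
Since $c_K\ge1$ and $d\le n$, the choice $m=\big\lceil\min\{(nc_K^2)^{1/3},(nc_K^2/d)^{1/2}\}\big\rceil$ gives the claim.

For (b), apply Lemma 3.1 with
$$N=2\big\lceil\sqrt{n/d}\,\big\rceil,\qquad j=\big\lceil\sqrt{\log n/\log B}\,\big\rceil,\qquad s=\big\lceil(C_1NB^{4j+5})^{1/j}\big\rceil.$$
Put $\Xi:=Be^{\sqrt{\log B\log n}}$. Both $B^j$ and $n^{1/j}$ are at most $\Xi$. Thus each of $j$, $s$, $s^j/N$ and $\log n$ is at most $\Xi^C$. Lemma 3.1 and (10) give
$$D(Q_n\|\bar Q)\le\Xi^C(n/N+1+Nd)\le\Xi^{C}\sqrt{nd}.\qquad∎$$

*Proof of Theorem 3.3.* Under any prior on models, the average of $D(Q_n\|\bar Q)$ is at least the mutual information between the model and the data. For independent parameters, this is at least the sum of their individual informations.

(a) Let $j=\lceil n^{1/3}\rceil$ and $\Gamma=\mathcal L=[j]\times\{\pm1\}$, with $\pi$ uniform. For independent uniform signs $\sigma_{uv}$, set
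$$T\big((u,\epsilon),(v,\epsilon')\big)=1+\sigma_{uv}\epsilon\epsilon'/2.$$
Each transition emits its two endpoints with probability $1/j$, and a blank otherwise. Let $\nu$ give mass $1-1/j$ to the blank and spread the rest uniformly.

We have $r_t\le9$ unless an adjacent transition is revealed, and $r_t\le2j$ always. So $\mathbb Er_t(\Theta_t)\le13$. Also $\kappa+T\le3$ and $\mathbb E\sqrt K\le4$. Hence $c_K^2(Q_n)\le30$.

The first coordinates of the states are independent and uniform. Each even-numbered transition therefore independently reveals a given pair $(u,v)$ with probability $j^{-3}$. With probability at least $1-e^{-1/24}$ this happens at least once, and the first such transition reports $\sigma_{uv}$ correctly with probability $3/4$. Each of the $j^2$ signs thus has information at least $1/C$. The risk is at least $j^2/(Cn)\ge n^{-1/3}/C$.

(b) Let $\nu$ be uniform on $\{\pm1\}^{\mathcal L}$, and let $\phi_{ll'}(x)=1+x_{l'}/2$. Put $j=\lfloor\sqrt{n/(64d)}\rfloor\ge1$. Form $j$ disjoint groups of labels, each of size at least $e^{d/2}$. Choose one label uniformly from each group, and let the data be independent draws from the equal-weight mixture of the chosen densities.

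A chosen coordinate has mean $1/(2j)$, and every other coordinate has mean zero. By Hoeffding's inequality, the largest sample mean in a group identifies its chosen label except with probability $e^de^{-n/(32j^2)}\le e^{-d}$. The hypotheses imply $d\ge5$, so Fano's inequality gives information at least $d/4$ per group. The risk is at least $jd/(4n)\ge\sqrt{d/n}/C$. ∎

## References

Anon. Manuscript on K-divergence and Hellinger approximation by greedy mixtures (title and authors not available).

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B*, 2006.

L. E. Farmer. The discretization filter: a simple way to estimate nonlinear state space models. *Quantitative Economics*, 2021.

Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

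J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

E. F. Janssens and S. McCrary. Finite-state Markov-chain approximations: a hidden Markov approach. Finance and Economics Discussion Series 2023-040, 2023.

T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 1992.

I. Kontoyiannis and S. P. Meyn. Approximating a diffusion by a finite-state hidden Markov model. *Stochastic Process. Appl.*, 2017.

J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

J. Q. Li and A. R. Barron. Mixture density estimation. *Advances in Neural Information Processing Systems 12*, 2000.

R. M. Neal. Annealed importance sampling. *Statistics and Computing*, 2001.

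G. Pagès and H. Pham. Optimal quantization methods for nonlinear filtering with discrete-time observations. *Bernoulli*, 2005.

J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.

V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.

G. Tauchen and R. Hussey. Quadrature-based methods for obtaining approximate solutions to nonlinear asset pricing models. *Econometrica*, 1991.

A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

A. J. Viterbi and J. K. Omura. Trellis encoding of memoryless discrete-time sources with a fidelity criterion. *IEEE Trans. Inform. Theory*, 1974.
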